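# The Optimal Running Time of Asynchronous Nonsmooth Convex Optimization Over Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies how fast the nodes of a strongly connected digraph can minimize a sum of convex functions when node $i$ holds a $c_i$-Lipschitz function and needs time $\tau_i$ per subgradient. Links have fixed delays and unlimited bandwidth, a minimizer has norm at most $R$, and the dimension is unrestricted. For constant $\tau_i$, we prove that the minimax error at time $T$ is $(1+o(1))R\sum_i c_i\sqrt{\tau_i/T}$, even for randomized algorithms. Our non-asymptotic bounds match up to universal constants and a factor $O(\log n)$ in the delay term. For bounded time-varying $\tau_i(t)$ of total variation $o(\sqrt T)$, we again determine the exact leading term. It is attained by an algorithm that routes messages through a root and knows neither the update rates nor the delays. The formula can fail at variation $O(\sqrt T)$. Finally, we consider known rates that jump freely between sufficiently long frames and vary by at most a factor of two within each frame. Up to universal constants, the minimax error is then the best trade-off between the size of the stepsizes and the imbalance of their cumulative sums.

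## I. Introduction

We consider the distributed optimization problem (DOP) of minimizing $f=\sum_{i=1}^n f_i$ over a digraph in which only node $i$ can evaluate $f_i$. The nodes compute at different speeds. A slow node cannot simply be left out, because no other node has its function. We ask how much running time asynchrony can save in this situation.

### A. The slowest node versus the fastest node

Zhang and You [1] proposed the asynchronous subgradient-push algorithm (AsySPA), which converges to an exact minimizer under uneven update rates. Its central idea is to keep the cumulative stepsizes of all nodes balanced. They measure its rate by a global update counter, and suggest that its speed lies between those of two synchronous algorithms, one paced by the slowest node and the other by the fastest.

This raises three questions.

1. Where between these two extremes is the best possible running time?
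2. Does it cost anything not to know the update rates?
3. How closely must cumulative stepsizes be balanced?

For constant rates and $c_i=1/n$, the answer to the first question is that the network is asymptotically as fast as a single machine whose evaluation time is

$$\Big(\frac1n\sum_{i=1}^n\sqrt{\tau_i}\Big)^2 .$$

For instance, suppose one node is $n^2$ times slower than all the others. It slows a synchronous algorithm by the factor $n^2$, but increases the leading term of the optimal running time by a factor of less than $4$.

### B. Literature review

Subgradient-push was introduced in [2] and made asynchronous in [1], [3]. For nodes of equal speed, $O(1/\varepsilon^2)$ local subgradient steps and $O(1/\varepsilon)$ communication rounds give accuracy $\varepsilon$, and both orders are optimal [4]–[6].

The closest algorithmic work is the multi-timescale primal-dual method of Zhang and Jaillet [7]. Its guarantee depends on a weighted average of prescribed communication periods, and the delay term in our upper bound is of that type. Its local subgradient steps, however, advance at a common pace.

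Optimal running times under heterogeneous speeds have been developed for stochastic optimization by Tyurin and Richtárik. This line of work covers networks, time-varying speeds and convex objectives [8]–[11]. With heterogeneous objectives and fixed speeds, the bounds contain the largest evaluation time and, over networks, the diameter. This does not conflict with our results: when regularity is imposed only on the sum, the slowest node may hold the entire difficulty. We bound each local subgradient, as in [1].

Several of our tools have earlier sources. The reflections in our algorithm come from Peaceman–Rachford splitting [12], and their use across delays is related to the scattering transformation [13]. Taking several local steps per message follows [5]. Hiding linear pieces by a random rotation is standard in parallel lower bounds [14], [15]. Our network parameter $\sigma$ is a directed first-moment analogue of the spread constant [16], and we estimate it by ball growing, as in [17].

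### C. The paper contribution and organization

Firstly, for constant rates on any strongly connected digraph, we determine the leading term of the minimax error, including its constant. The delay term is governed by an average round-trip time, up to a factor $O(\log n)$ (Theorem 1).

Secondly, for bounded evaluation times of variation $o(\sqrt T)$, we prove that the minimax error is

$$(1+o(1))\,R\,\Big(\int_0^T\frac{dt}{\big(\sum_i c_i\sqrt{\tau_i(t)}\big)^2}\Big)^{-1/2}.$$

One algorithm attains the corresponding running time without knowing the rates or the delays (Theorem 2).

Thirdly, for known rates that are steady within a factor of two on long enough frames, we characterize the minimax error up to universal constants (Theorem 3). The characterization is an optimization over stepsizes. It shows that the imbalance controlled in [1] is part of the complexity of the problem itself. It also shows that the threshold $\sqrt T$ in Theorem 2 is sharp.

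Unlike the AsySPA, our algorithms use a root and routes to and from it. Our lower bounds apply to all algorithms.

Section II formulates the problem. Section III presents the basic algorithm, and Section IV develops the lower bounds. Sections V and VI prove the three theorems, and Section VII concludes.

**Notation.** The norm $\|\cdot\|$ is Euclidean, and $\nabla f_i(x)$ is the subgradient returned by the oracle of node $i$. By the *minimax theorem* [18] we mean the following: for a continuous convex-concave function on a product of convex sets, the infimum and the supremum commute if the maximizing set is compact.

## II. Problem Formulation

### A. The objective and the timing model

The nodes of a strongly connected digraph solve

$$\min_{x\in\mathbb R^m}\ f(x)=\sum_{i=1}^n f_i(x).$$

**Assumption 1.** Each $f_i$ is convex and $c_i$-Lipschitz with $c_i>0$, and $f$ has a minimizer $x^\star$ with $\|x^\star\|\le R$. We write $f^\star=f(x^\star)$.

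**Assumption 2.**

(a) A node performs one evaluation of $(f_i(x),\nabla f_i(x))$ at a time, and chooses when to start it. An evaluation started at time $t$ takes time $\tau_i(t)\in[\underline\tau,\bar\tau]$, where $\underline\tau>0$ and $\tau_i$ is right-continuous.

(b) Each edge has a nonnegative delay and unlimited bandwidth. Relaying and vector arithmetic take no time and may overlap with evaluations.

Both assumptions hold throughout. Let $d(i,j)$ be the smallest total delay of a path from $i$ to $j$. The round-trip time is $\rho(i,j)=d(i,j)+d(j,i)$, and $\bar\rho=\max_{i,j}\rho(i,j)$.

### B. The minimax error

An *algorithm* is any rule under which the actions of node $i$ up to time $t$ are measurable functions of two inputs: a shared random seed, and the oracle answers obtained by each node $j$ up to time $t-d(j,i)$. The rule may depend on the network, on $c_i,R,m$, and on the functions $\tau_i$.

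At time $T$, a designated node outputs $\hat x$. The minimax error is

$$e^\star(T)=\inf_{\text{algorithms}}\ \sup\ \mathbb E\,[f(\hat x)-f^\star],$$

where the supremum is over all dimensions, objectives and subgradient oracles. The optimal running time is $T^\star(\varepsilon)=\inf\{T:e^\star(T)\le\varepsilon\}$.

The network enters through two quantities:

$$D=\min_o\sum_i c_i\,\rho(o,i),\qquad \sigma=\max_\phi\ \min_{a\in\mathbb R}\ \sum_i c_i|\phi_i-a|.\tag{1}$$

Here $o$ ranges over the nodes, and $\phi$ ranges over the *admissible* vectors, meaning those with $\phi_j-\phi_i\le d(i,j)$ for all $i,j$.

## III. The Asynchronous Reflected Subgradient Algorithm

Every node receives the same total weight $1$, which node $i$ divides among $N_i=K_iM_i$ evaluations. These are grouped into $K_i$ blocks of $M_i$ evaluations. The root follows a logical time $u\in(0,1]$, and block $k$ of node $i$ corresponds to the interval $B_{ik}=((k-1)/K_i,\,k/K_i]$.

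---

**Algorithm 1 (The AsyRSA).**

*Input:* a root $o$, a point $x_0$, a radius $r>0$, positive integers $K_i,M_i$, and a convex quadratic $\psi$ known to the root. Unless stated otherwise, $\psi=0$.

*Initialization:* Set $a_{i1}=a_{i2}=a_{i3}=x_0$ and $z_i=x_0$. The first message to each node carries the input data.

*The root.* Define the step function

$$x(u)=\arg\min_x\Big\{\psi(x)+\sum_i\frac{c_i}{2r}\|x-a_{i,\lceil uK_i\rceil}\|^2\Big\}.$$

As soon as $x(u)$ is known on $(0,k/K_i]$, send node $i$ the vector

$$q_{ik}=2K_i\int_{B_{ik}}x(u)\,du-a_{ik}.$$

*Node $i$.* For $k=1,\dots,K_i$, once $q_{ik}$ is available, repeat $M_i$ times

$$z_i\leftarrow\frac{\sqrt{N_i}\,z_i+q_{ik}-(r/c_i)\nabla f_i(z_i)}{\sqrt{N_i}+1}.\tag{2}$$

Let $\bar z_{ik}$ be the mean of the $M_i$ new iterates, and send $a_{i,k+3}=2\bar z_{ik}-q_{ik}$ to the root.

*Return* $\hat x=\int_0^1x(u)\,du$.

---

The shift by three blocks lets communication overlap with computation. It also rules out circular waiting, since $a_{i,k+3}$ depends only on logical times up to $k/K_i$. The iterates do not depend on the actual timing.

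Let $h_i$ be the mean of the $N_i$ linearizations of $f_i$ computed by node $i$. Then $h=\sum_ih_i$ is affine and $h\le f$.

**Lemma 1.** Let $E=\sum_ic_i\,(N_i^{-1/2}+5/K_i)$. For every $x$,

$$f(\hat x)+\psi(\hat x)-h(x)-\psi(x)\le\frac E2\Big(\frac{\|x-x_0\|^2}{r}+r\Big).\tag{3}$$

*Proof.* Put $Q=(\|x-x_0\|^2/r+r)/2$, so that $Q\ge\|x-x_0\|$ and $Q\ge r/2$. Fix a node and drop its index from the parameters. Let $z_0,\dots,z_N$ be its iterates, and set

$$b=c/r,\qquad C=b/\sqrt N,\qquad g_t=\nabla f_i(z_t),\qquad J_t=b(q-z_{t+1}),$$

where $q$ is the message of the current block. Then (2) reads $C(z_{t+1}-z_t)=(J_t-g_t)/N$.

Let $w$ be a subgradient of $f_i$ at $\hat x$. Averaging the inequalities $f_i(\hat x)\le f_i(z_t)+\langle w,\hat x-z_t\rangle$ gives

$$f_i(\hat x)-h_i(x)\le X_1+X_2+\langle w,\hat x-x\rangle,\tag{4}$$

where

$$X_1=\frac1N\sum_{t<N}\big(\langle g_t,z_t-x\rangle-\langle J_t,z_{t+1}-x\rangle\big)+\frac{\langle w,z_N-x_0\rangle}N,$$

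$$X_2=\frac1N\sum_{t<N}\langle J_t-w,z_{t+1}-x\rangle .$$

**Step 1: The local steps.** The update gives

$$\frac{\langle g_t-J_t,z_{t+1}-x\rangle}N=\frac C2\big(\|z_t-x\|^2-\|z_{t+1}-x\|^2-\|z_t-z_{t+1}\|^2\big).$$

Young's inequality gives

$$\frac{\langle g_t,z_t-z_{t+1}\rangle}N\le\frac C2\|z_t-z_{t+1}\|^2+\frac{c^2}{2CN^2},$$

$$\frac{\langle w,z_N-x_0\rangle}N\le\frac C2\|z_N-x\|^2+\frac{c^2}{2CN^2}+\frac cN\|x-x_0\|.$$

Summing, we obtain

$$X_1\le\frac C2\|x-x_0\|^2+\frac{(N+1)c^2}{2CN^2}+\frac cN\|x-x_0\|\le c\Big(\frac1{\sqrt N}+\frac2N\Big)Q.$$

**Step 2: The messages.** Whenever $v=(q+a)/2$,

$$\langle b(q-v)-w,v-x\rangle=\frac b4\big(\|q-x-w/b\|^2-\|a-x+w/b\|^2\big).\tag{5}$$

For fixed $q$, the left side is concave in $v$. Jensen's inequality on each block therefore yields

$$X_2\le\frac b{4K}\sum_{k=1}^K\big(\|q_k-x-w/b\|^2-\|a_{k+3}-x+w/b\|^2\big).$$

Replacing $a_{k+3}$ by $a_k$ in this bound costs at most

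$$\frac{3b}{4K}\|x_0-x+w/b\|^2\le\frac{3cQ}{K}.$$

Now apply (5) with $v=(q_k+a_k)/2$, which is the mean of $x(u)$ on block $k$. We have $q_k-v=v-a_k$, and $\langle b(v-a_k)-w,v-x\rangle$ is convex in $v$. Hence

$$X_2\le\frac{3cQ}K+\int_0^1\big\langle b\,(x(u)-a_{\lceil uK\rceil})-w,\ x(u)-x\big\rangle\,du .$$

**Step 3: Summation.** The part of this integral involving $w$ cancels the last term of (4). By the definition of $x(u)$,

$$\sum_i\frac{c_i}{r}\big(x(u)-a_{i,\lceil uK_i\rceil}\big)=-\nabla\psi(x(u)).$$

By convexity of $\psi$, the remaining integrals thus sum to at most $\psi(x)-\psi(\hat x)$. Since $N_i\ge K_i$, (3) follows. ∎

**Lemma 2.** Let $\beta_i=T/K_i$. Suppose that, for every $i$, we have $\rho(o,i)\le\beta_i$ and each block of node $i$ takes time at most $\beta_i$. Then the root has $\hat x$ by time $T$, and has the last reply of node $i$ by time $T+2\beta_i$.

*Proof.* We show that $a_{ik}$ is at the root by time $(k-1)\beta_i$, by induction over these deadlines in increasing order. This is clear for $k\le3$.

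The message $q_{ik}$ needs only vectors whose deadlines are less than $k\beta_i$. By induction, $q_{il}$ is sent by time $l\beta_i$ for every $l\le k$. Node $i$ therefore finishes block $k$ by time $(k+1)\beta_i+d(o,i)$, and $a_{i,k+3}$ arrives by time $(k+2)\beta_i$. ∎

We now choose the parameters. Suppose the evaluations of node $i$ take time at most $\tau_i$, and $\omega_i:=\tau_i+\rho(o,i)\le T/2$. Set

$$M_i=\lfloor\omega_i/\tau_i\rfloor,\qquad K_i=\lfloor T/(M_i\tau_i)\rfloor.\tag{6}$$

Then $\beta_i\ge M_i\tau_i\ge\rho(o,i)$, so Lemma 2 applies. Moreover, $N_i\ge(T-\omega_i)/\tau_i$ and $K_i\ge T/(2\omega_i)$. Since $(1-s)^{-1/2}\le1+s$ on $[0,1/2]$,

$$\frac1{\sqrt{N_i}}+\frac5{K_i}\le\sqrt{\frac{\tau_i}T}+\frac{11\,\omega_i}T.\tag{7}$$

## IV. Lower Bounds for All Algorithms

### A. A key technical lemma

A *chain* is a finite sequence $g_0,\dots,g_J$ in a finite-dimensional Euclidean space $\mathcal X$. It represents the function $\max_k\langle g_k,\cdot\rangle$. In the next lemma, the subspace $\mathcal K_i(t)$ describes what node $i$ can know at time $t$.

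**Lemma 3.** Assign finitely many chains to each node $i$, so that the sum of $\max_k\|g_k\|$ over its chains is at most $c_i$. Suppose that subspaces $\mathcal K_i(t)\subseteq\mathcal X$, $0\le t\le T$, satisfy the following.

(a) $\mathcal K_i(t)\subseteq\mathcal K_j(t')$ whenever $t+d(i,j)\le t'$.

(b) For each chain of node $i$ and each $t$ with $t+\tau_i(t)\le T$, there is an index $k$ such that $g_0,\dots,g_k\in\mathcal K_i(t+\tau_i(t))$, and $g_l-g_k\perp\mathcal K_i(t)$ for all $l>k$.

(c) The sum of the last vectors of all chains is orthogonal to every $\mathcal K_i(T)$.

Then, for every $x^\circ\in\mathcal X$ with $\|x^\circ\|\le R$,

$$e^\star(T)\ge-\sum_{\text{chains}}\max_k\langle g_k,x^\circ\rangle.$$

*Proof.* See Appendix A. ∎

### B. The cost of evaluations

If the nodes had hard functions on orthogonal subspaces, they would have to share the radius $R$. We instead identify the coordinates with instants of time. An evaluation reveals the indicator of the interval during which it runs, so all nodes can use the same minimizer. Additional coordinates move the difficulty between nodes when their speeds change.

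**Lemma 4.** Let $0=t_0<\dots<t_P=T$, let $H_p=t_p-t_{p-1}$, and let $\tau_{ip}$ be the infimum of $\tau_i$ on $[t_{p-1},t_p)$. Suppose that numbers $c_i',\xi_p\ge0$ and $y_{iq},\zeta_q\in\mathbb R$, for $1\le q<P$, satisfy

$$\sum_iy_{iq}=0,\qquad c_i'^2+\sum_qy_{iq}^2\le c_i^2,\qquad\sum_p(H_p+\bar\tau)\xi_p^2+\sum_q\zeta_q^2\le R^2.\tag{8}$$

Then, on every digraph,

$$e^\star(T)\ge\sum_i\min_p\Big(c_i'\sqrt{\tau_{ip}}\,\xi_p+\sum_{q<p}y_{iq}\zeta_q\Big).\tag{9}$$

*Proof.* Fix a mesh $0<\theta<\underline\tau$, and put

$$\tau'_{ip}=\theta\lfloor\tau_{ip}/\theta\rfloor,\qquad F_p(t)=\theta\lceil(t-t_{p-1})/\theta\rceil.$$

Let $\mathcal X_p$ be the space of step functions of mesh $\theta$ in $L^2[0,H_p+\bar\tau+\theta]$. Let $\mathcal X$ be the orthogonal sum of these spaces and of the lines spanned by unit vectors $e_1,\dots,e_{P-1}$.

Node $i$ gets one chain, consisting of the vectors

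$$g_{i,p,s}=\frac{c_i'}{\sqrt{\tau'_{ip}}}\,\mathbf 1_{[s,\,s+\tau'_{ip}]}+\sum_{q<p}y_{iq}e_q,\qquad s=0,\theta,\dots,F_p(t_p).$$

The indicator lies in $\mathcal X_p$, and the chain is ordered lexicographically by $(p,s)$. By (8), all these vectors have norm at most $c_i$.

Let $t\in[t_{p-1},t_p)$, or let $t=T$ and $p=P$. Every node gets the same subspace $\mathcal K(t)$. It is spanned by $\mathcal X_q$ and $e_q$ for $q<p$, together with the functions in $\mathcal X_p$ supported in $[0,F_p(t)]$.

Condition (a) of Lemma 3 is clear. For (b), take the index $(p,F_p(t))$. The vectors up to this index lie in $\mathcal K(t+\tau_i(t))$, because $\tau_i(t)\ge\tau'_{ip}$. The vectors from this index on all have the same projection $\sum_{q<p}y_{iq}e_q$ onto $\mathcal K(t)$. Condition (c) holds because $\sum_iy_{iq}=0$ and the last indicators start at $F_P(T)$.

Let $x^\circ$ be the constant function $-\xi_p$ in $\mathcal X_p$, with coordinate $-\zeta_q$ along $e_q$. Then $\|x^\circ\|^2\le R^2+O(\theta)$ and

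$$-\langle g_{i,p,s},x^\circ\rangle=c_i'\sqrt{\tau'_{ip}}\,\xi_p+\sum_{q<p}y_{iq}\zeta_q.$$

Shrink $x^\circ$ to norm at most $R$, apply Lemma 3, and let $\theta\to0$. ∎

### C. The cost of delays

**Lemma 5.** On every strongly connected digraph, the following statements hold.

(a) If $T\ge\bar\rho$, then $e^\star(T)\ge R\sigma/(384T)$, however fast the evaluations are.

(b) $\sigma\le D\le(24\lceil\log_2n\rceil+14)\,\sigma$.

(c) $D\le6\sigma$ on a bidirectional tree, even with asymmetric delays.

*Proof.* See Appendix B. ∎

## V. The Optimal Running Time

### A. Constant update rates

**Theorem 1.** Suppose that each $\tau_i$ is constant, and let $S=\sum_ic_i\sqrt{\tau_i}$. For all $T\ge2(\bar\tau+\bar\rho)$,

$$\max\Big\{\frac{RS}{\sqrt{T+\bar\tau}},\ \frac{R\sigma}{384\,T}\Big\}\ \le\ e^\star(T)\ \le\ \frac{RS}{\sqrt T}+\frac{11R}T\Big(D+\sum_ic_i\tau_i\Big).$$

In particular, $T^\star(\varepsilon)=(1+o(1))(RS/\varepsilon)^2$ as $\varepsilon\to0$.

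*Proof.* For the upper bound, run the AsyRSA with $x_0=0$, $r=R$, the parameters (6), and a root attaining $D$. Apply (3) at $x=x^\star$, followed by (7).

The first lower bound is Lemma 4 with $P=1$, $c_i'=c_i$ and $\xi_1=R/\sqrt{T+\bar\tau}$. The second is Lemma 5(a). ∎

**Remark 1.** In this range, $\sum_ic_i\tau_i/T\le S/\sqrt T$. Hence $e^\star(T)$ equals $RS/\sqrt T+RD/T$ up to universal constants and a factor $O(\log n)$ in the second term. On trees there is no logarithm.

The logarithm cannot be removed from a comparison with $D$ in general. On bounded-degree expanders with unit delays and $c_i=1/n$, the quantity $D$ is of order $\log n$, whereas the method of [4] has a delay term $O(R/T)$.

**Remark 2.** A synchronous algorithm that uses one evaluation per node per round is also an algorithm for the model in which every node is as slow as the slowest. By Theorem 1, it needs time at least $(1-o(1))(R\sum_ic_i/\varepsilon)^2\max_i\tau_i$. This justifies the comparison in Section I-A.

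### B. Unknown and time-varying update rates

Define

$$S(t)=\sum_ic_i\sqrt{\tau_i(t)},\qquad I(T)=\int_0^T\frac{dt}{S(t)^2}.$$

Let $\Theta(T)$ be the sum of the total variations of $\tau_1,\dots,\tau_n$ on $[0,T]$. Jumps are allowed. In this subsection, implied constants may depend on the network and on $c_i,R,\underline\tau,\bar\tau$.

The next algorithm runs the AsyRSA in phases and tunes each phase from measurements made in the previous one. The nodes measure durations in a common unit, but their clocks need not be synchronized.

---

**Algorithm 2 (The adaptive AsyRSA).**

*Input:* $\varepsilon$, $R$, the constants $c_i$, and any root.

*Initialization:* Set $L=\lceil(R\sum_ic_i/\varepsilon)^{1/3}\rceil$, $x_0=0$ and $\hat\tau_i=1$.

*For* $p=1,2,\dots$:

1. Set $\hat\tau=\max_i\hat\tau_i$ and $M_i=\lceil L\hat\tau/\hat\tau_i\rceil$. Give every node $K_i=K:=L\max_jM_j$. Let $E_p$ be the resulting value of $E$ in Lemma 1.
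2. Run Algorithm 1 from $x_{p-1}$ with $r=\varepsilon/E_p$. Denote its output by $\hat x_p$ and its affine minorant by $h^p$. With its last reply, node $i$ reports $\nabla h_i$ and the duration of its last evaluation, which becomes $\hat\tau_i$.
3. Set $\lambda_p=\varepsilon/E_p^2$ and $x_p=x_{p-1}-\lambda_p\nabla h^p$.

*Until* $\sum_pE_p^{-2}\ge R^2/\varepsilon^2$.

*Return* $\hat x=\sum_p\lambda_p\hat x_p\big/\sum_p\lambda_p$.

---

**Theorem 2.**

(a) Algorithm 2 terminates with $f(\hat x)-f^\star\le\varepsilon$. As regards timing, this requires only that every evaluation and transmission eventually finishes.

(b) Suppose that $\Theta(T)=o(\sqrt T)$. Then

$$e^\star(T)=(1+o(1))\frac R{\sqrt{I(T)}}\qquad(T\to\infty),\tag{10}$$

and the running time $T_\varepsilon$ of Algorithm 2 satisfies $T_\varepsilon/T^\star(\varepsilon)\to1$ as $\varepsilon\to0$.

*Proof.* (a) The algorithm terminates because $E_p\le6\sum_ic_i$. By (3), the quadratic

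$$h^p(x)+\frac{\|x-x_{p-1}\|^2}{2\lambda_p}$$

is everywhere at least $f(\hat x_p)-\varepsilon/2$. Its minimizer is $x_p$. Evaluating it at $x^\star$ and using $h^p\le f$ gives

$$\lambda_p\big(f(\hat x_p)-f^\star-\varepsilon/2\big)\le\tfrac12\|x_{p-1}-x^\star\|^2-\tfrac12\|x_p-x^\star\|^2.$$

Sum over $p$, and use convexity and $\sum_p\lambda_p\ge R^2/\varepsilon$.

(b) Fix $\eta\in(0,1)$.

**Step 1: The running time.** In every phase, $M_i$ is of order $L$, $K$ is of order $L^2$, and $E_p^{-2}$ is of order $L^3$, which is of order $1/\varepsilon$. Hence there are $O(1/\varepsilon)$ phases. By Lemma 2 with $\beta_i=\bar\tau\max_jM_j+\bar\rho$, each phase lasts $O(1/\varepsilon)$. Thus $T_\varepsilon=O(\varepsilon^{-2})$ and $\Theta(T_\varepsilon)=o(1/\varepsilon)$.

Call a phase $p\ge2$ *steady* if $\Theta$ increases by at most $\eta\underline\tau$ over phases $p-1$ and $p$. At most $1+2\Theta(T_\varepsilon)/(\eta\underline\tau)$ phases are not steady. Together they contribute $o(\varepsilon^{-2})$ to $I(T_\varepsilon)$.

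During a steady phase we have $|\tau_i(t)-\hat\tau_i|\le\eta\hat\tau_i$. Each block therefore takes time at most

$$\beta=(1+\eta)(L+1)\hat\tau.$$

For small $\varepsilon$ we have $\beta\ge\bar\rho$, so the phase lasts at most $(K+2)\beta$ by Lemma 2.

Put $\hat S=\sum_ic_i\sqrt{\hat\tau_i}$. Since $KL\hat\tau/\hat\tau_i\le N_i\le K^2/L$,

$$E_p\le\Big(1+\frac5{\sqrt L}\Big)\frac{\hat S}{\sqrt{KL\hat\tau}}.$$

The contribution of the phase to $I$ is consequently at most

$$\frac{(K+2)\beta}{(1-\eta)\hat S^2}\le\Big(\frac{1+\eta}{1-\eta}+o(1)\Big)E_p^{-2},$$

uniformly in $p$. At termination, $\sum_pE_p^{-2}\le R^2/\varepsilon^2+O(1/\varepsilon)$. As $\eta$ is arbitrary,

$$I(T_\varepsilon)\le(1+o(1))R^2/\varepsilon^2.\tag{11}$$

**Step 2: The lower bound.** Partition $[0,T]$ by starting a new interval whenever $\Theta$ has increased by at least $\eta\underline\tau$ since the current interval began. This gives $P\le1+\Theta(T)/(\eta\underline\tau)=o(\sqrt T)$ half-open intervals. On the $p$-th of them, $\tau_i(t)\le(1+\eta)\tau_{ip}$.

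For $\varepsilon>0$, put

$$S_p=\sum_ic_i\sqrt{\tau_{ip}},\qquad\alpha_{ip}=\varepsilon c_i\sqrt{\tau_{ip}}/S_p,$$

so that $\sum_i\alpha_{ip}=\varepsilon$. In Lemma 4, choose

$$c_i'=c_i\sqrt{1-\eta},\quad\xi_p=\frac\varepsilon{S_p\sqrt{1-\eta}},\quad\zeta_q=\frac{\varepsilon\sqrt{P/\eta}}{\min_ic_i},\quad y_{iq}=\frac{\alpha_{iq}-\alpha_{i,q+1}}{\zeta_q}.$$

The first two conditions in (8) hold, since $|\alpha_{iq}-\alpha_{i,q+1}|\le\varepsilon$. The expression minimized in (9) equals $\alpha_{i1}$ for every $p$, so the right side of (9) is $\varepsilon$. The left side of the third condition in (8) is at most

$$\varepsilon^2\Big(\frac{1+\eta}{1-\eta}\,I(T)+O(P^2)\Big),$$

where the implied constant also depends on $\eta$. Now $P^2=o(T)$, while $I(T)$ is of order $T$. Take the largest $\varepsilon$ allowed by (8), let $T\to\infty$, and then let $\eta\to0$. This gives

$$e^\star(T)\ge(1-o(1))R/\sqrt{I(T)}.\tag{12}$$

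The time $T_\varepsilon$ does not depend on the objective, and $S(t)^{-2}$ lies between two positive constants. Hence (11) and (12) imply both assertions. ∎

## VI. Optimal Balancing of Stepsizes

Algorithm 2 gives all nodes equal weight in each phase. When the rates change more often, it pays to let a node run ahead while it is fast and fall behind while it is slow. We now determine how much can be gained in this way.

**Assumption 3.** We have $T=PH$, where $P\ge2$ is an integer and $H\ge36(2\bar\tau+\bar\rho)^2/\underline\tau$. On each *frame* $[(p-1)H,pH)$, every $\tau_i$ is at most twice its infimum $\tau_{ip}$ on that frame.

The rates may jump at every frame boundary, so $\Theta(T)$ may grow linearly in $T$.

A *stepsize plan* $\nu$ consists of stepsizes $\nu_{ip}\ge0$ for the nodes and reference weights $\nu_{0p}\in\mathbb R$, with $\sum_p\nu_{ip}=1$ for $i=0,\dots,n$. Its imbalances are

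$$\delta_{ip}=\sum_{q\le p}(\nu_{iq}-\nu_{0q}),$$

so that $\delta_{i0}=\delta_{iP}=0$. With sums over $i$ still ranging over the nodes, define

$$A(\nu)=\Big[\sum_p\Big(\sum_ic_i\nu_{ip}\sqrt{\tau_{ip}/H}\Big)^2\Big]^{1/2},\qquad B(\nu)=\max_s\sum_ic_i\Big(\sum_{p<P}s_p\delta_{ip}^2\Big)^{1/2},$$

where $s$ ranges over probability vectors. The term $A$ charges for large steps at slow nodes, and $B$ charges for imbalance.

**Theorem 3.** Under Assumption 3, let $\Phi=\inf_\nu\,[A(\nu)+B(\nu)]$. Then

$$\tfrac13R\,\Phi\ \le\ e^\star(T)\ \le\ 27R\,\Phi.$$

The algorithm giving the upper bound knows the numbers $\tau_{ip}$ in advance.

*Proof.* **Step 1: The lower bound.** Let $\Pi$ be the set of arrays $\pi_{iq}=y_{iq}\sqrt{s_q}$, $q<P$, where $s$ is a probability vector and $\sum_qy_{iq}^2\le c_i^2$ for each $i$. This set is compact and symmetric. It is convex because $\pi^2/s$ is jointly convex.

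By the Cauchy–Schwarz inequality and summation by parts,

$$B(\nu)=\max_{\pi\in\Pi}\Big(-\sum_{i,q}\delta_{iq}\pi_{iq}\Big)=\max_{\pi\in\Pi}\sum_{i,p}(\nu_{ip}-\nu_{0p})\sum_{q<p}\pi_{iq}.$$

Likewise, $A(\nu)$ is the maximum of $\sum_{i,p}c_i\nu_{ip}\sqrt{\tau_{ip}/H}\,\hat\xi_p$ over $\hat\xi\ge0$ with $\|\hat\xi\|\le1$.

Exchange the infimum over $\nu$ with the maximum over $(\hat\xi,\pi)$ by the minimax theorem. The infimum over $\nu_0$ is finite only if $\sum_i\sum_{q<p}\pi_{iq}$ does not depend on $p$. This means that $\sum_i\pi_{iq}=0$ for all $q$. Taking $y_{iq}=0$ where $s_q=0$, we obtain a maximizer with $\sum_iy_{iq}=0$ and

$$\Phi=\sum_i\min_p\Big(c_i\sqrt{\tau_{ip}/H}\,\hat\xi_p+\sum_{q<p}y_{iq}\sqrt{s_q}\Big).$$

Apply Lemma 4 with $c_i'=c_i/\sqrt2$, the array $y/\sqrt2$, $\xi_p=R\hat\xi_p/\sqrt{3H}$ and $\zeta_q=R\sqrt{s_q/3}$. Since $\bar\tau\le H$, (8) holds, and we get $e^\star(T)\ge R\Phi/\sqrt6$.

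**Step 2: A norm adapted to the plan.** Fix a plan $\nu$, write $A=A(\nu)$, and take any $B'>B(\nu)$. Multiply all $f_i$, all $c_i$ and $B'$ by a common factor so that $A+B'=0.4R$.

By the minimax theorem,

$$\inf_{\kappa>0}\Big[\sum_i\kappa_ic_i^2+\max_p\sum_i\frac{\delta_{ip}^2}{\kappa_i}\Big]=2B(\nu).$$

For some $\kappa$, the product of the two terms in brackets is therefore at most $B'^2$. After rescaling $\kappa$,

$$\sum_i\kappa_ic_i^2=B'^2,\qquad\sum_i\delta_{ip}^2/\kappa_i\le1\quad\text{for all }p.$$

For a tuple $w=(w_1,\dots,w_n)$ of vectors, write $\|w\|_\kappa^2=\sum_i\kappa_i\|w_i\|^2$ and $\delta_p\cdot w=\sum_i\delta_{ip}w_i$. With $\gamma_p=\delta_p-\delta_{p-1}$, we have

$$\|\delta_p\cdot w\|\le\|w\|_\kappa,\qquad\|\gamma_p\cdot w\|\le2\|w\|_\kappa.\tag{13}$$

**Step 3: The algorithm.** The root keeps a point $x_p$ and a tuple $v_p$, both initially zero. They define the quadratic

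$$Q_p(x,w)=\tfrac{11}2\|x-x_p\|^2+\tfrac12\|w-v_p\|_\kappa^2-\langle\delta_p\cdot(w-v_p),\,x-x_p\rangle.$$

By (13), $Q_p$ is nonnegative and strongly convex.

In frame $p$, run the AsyRSA from $x_{p-1}$ on $F_p=\sum_i\nu_{ip}f_i$, with Lipschitz constants $\nu_{ip}c_i$ and

$$\psi(x)=4\|x-x_{p-1}\|^2-\langle\gamma_p\cdot v_{p-1},x\rangle.$$

Nodes with $\nu_{ip}=0$ do not take part. Use (6) with horizon $H/3$ and evaluation times $2\tau_{ip}$.

Assumption 3 gives $\omega_i\le\sqrt{\underline\tau H}/6\le H/6$. By Lemma 2, all replies arrive within the frame, and the last ones also carry the slopes of the minorants. By (7), the constant of Lemma 1 satisfies

$$E_p\le8\sum_ic_i\nu_{ip}\sqrt{\tau_{ip}/H}.\tag{14}$$

Take $r=E_p$, and let $\hat x_p$ and $h^p\le F_p$ be the output and the minorant. If no node takes part, set $\hat x_p=\arg\min\psi$, $h^p=0$ and $E_p=0$. Define

$$\ell_p(x,w)=F_p(\hat x_p)-h^p(x)-\langle\gamma_p\cdot w,\,\hat x_p-x\rangle.$$

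The root updates

$$(x_p,v_p)=\arg\min_{x,w}\,(Q_{p-1}-\ell_p)(x,w).$$

The quadratic $Q_{p-1}-\ell_p$ has the same Hessian as $Q_p$. The update is therefore well defined, and

$$Q_{p-1}-\ell_p=Q_p+\min(Q_{p-1}-\ell_p).\tag{15}$$

The final output is $\hat x=\sum_p\nu_{0p}\hat x_p$.

**Step 4: The error.** Put $X=x-x_{p-1}$, $W=w-v_{p-1}$ and $Z=\hat x_p-x_{p-1}$. Lemma 1 gives

$$\ell_p(x,v_{p-1})\le\tfrac92\|X\|^2-4\|Z\|^2+\tfrac12E_p^2.$$

Since $\ell_p(x,w)=\ell_p(x,v_{p-1})-\langle\gamma_p\cdot W,Z-X\rangle$, it follows that

$$Q_{p-1}-\ell_p+\tfrac12E_p^2\ge\|X\|^2+4\|Z\|^2+\tfrac12\|W\|_\kappa^2-\langle\delta_p\cdot W,X\rangle+\langle\gamma_p\cdot W,Z\rangle.$$

By (13), the right side is at least $(\|X\|-\|W\|_\kappa/2)^2+(2\|Z\|-\|W\|_\kappa/2)^2\ge0$. Together with (15), this yields

$$\ell_p\le Q_{p-1}-Q_p+\tfrac12E_p^2.\tag{16}$$

Let $w_i$ be a subgradient of $f_i$ at $\hat x$. Multiply $f_i(\hat x)\le f_i(\hat x_p)+\langle w_i,\hat x-\hat x_p\rangle$ by $\nu_{ip}$, and sum over $i$ and $p$. Using $\sum_p\gamma_p=0$ and $\sum_ph^p\le f$, and then (16) and (14), we obtain

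$$f(\hat x)-f^\star\le\sum_p\ell_p(x^\star,w)\le\tfrac{11}2R^2+\tfrac12B'^2+32A^2\le10.62R^2\le27R(A+B').$$

The two ends of this inequality scale in the same way, so the normalization can be undone. Finally, let $B'\downarrow B(\nu)$ and take the infimum over $\nu$. ∎

**Example 1 (The threshold in Theorem 2 is sharp).** Take two nodes with $c_1=c_2=1$ and no delays. Let $\underline\tau=1$ and $H=144\bar\tau^2$. For $k=1,2,\dots$, let $(\tau_1,\tau_2)$ equal $(1,\bar\tau)$ for $\lceil k/H\rceil$ frames, and then $(\bar\tau,1)$ for the same number of frames.

The $k$-th cycle ends at a time $T=PH\sim k^2$, so $\Theta(T)=O(\sqrt T)$. Since $S(t)=1+\sqrt{\bar\tau}$, formula (10) would predict the error $(1+\sqrt{\bar\tau})R/\sqrt T$.

Now take $\nu_{0p}=1/P$. In each frame, give stepsize $2/P$ to the fast node and $0$ to the other. Then

$$A=\frac2{\sqrt T},\qquad B\le\frac{2\lceil k/H\rceil}P=\frac{2+o(1)}{\sqrt T}.$$

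Theorem 3 gives $e^\star(T)\le(108+o(1))R/\sqrt T$ along these times, whatever the value of $\bar\tau$. Thus (10) can fail by an arbitrarily large factor when $\Theta(T)=O(\sqrt T)$.

## VII. Conclusions

For Lipschitz convex objectives in unrestricted dimension, the leading term of the optimal running time is governed by $\sum_ic_i\sqrt{\tau_i(t)}$, provided that the evaluation times are bounded and have variation $o(\sqrt T)$. In this regime, neither the digraph nor ignorance of the update rates affects that term. For faster changes satisfying Assumption 3, the minimax error is determined up to constants by the size and the imbalance of the stepsizes.

Two questions remain open. One is to close the logarithmic gap in the delay term on general digraphs. The other is whether the guarantee of Theorem 3 can be attained without knowing the future rates.

## Appendix A. Proof of Lemma 3

Fix $\eta>0$ and a uniformly random linear isometry $U:\mathcal X\to\mathbb R^m$. Associate with each chain the number $b=\max_k\langle g_k,x^\circ\rangle+(J+1)\eta R$ and the convex function

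$$x\mapsto\max\Big\{b,\ \max_{0\le k\le J}\big[\langle Ug_k,x\rangle+(J+1-k)\eta\|x\|\big]\Big\}.$$

Let $f_i$ be the sum of the functions of node $i$. It is $(c_i+O(\eta))$-Lipschitz. Each of these functions attains its minimum $b$ at $Ux^\circ$, so $f^\star=\sum_{\text{chains}}b$. For each chain, the oracle differentiates the first maximizing piece, with the constant piece listed first. It uses the subgradient $0$ for $\|\cdot\|$ at the origin.

Consider a modified execution in which an evaluation started at time $t$ ignores all pieces beyond the index $k$ of condition (b). In this execution, the actions of node $i$ up to time $t$ depend only on the seed and on the restriction of $U$ to $\mathcal K_i(t)$. This follows from (a) and (b) by induction over the completed evaluations.

Each node has at most $\dim\mathcal X+1$ distinct subspaces and completes at most $T/\underline\tau$ evaluations. Fix a node $i$, one of its subspaces $\mathcal K$, and the serial number of an evaluation. Let $z$ be the query of that evaluation if it starts while $\mathcal K_i(t)=\mathcal K$, and let $z=0$ otherwise.

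Condition on the seed and on $U|_{\mathcal K}$. Then $z$ is fixed. For a fixed $g\perp\mathcal K$, the vector $Ug$ is uniform on a sphere in a subspace of dimension at least $m-\dim\mathcal X$. Chebyshev's inequality gives

$$\Pr\big(|\langle Ug,z\rangle|>\eta\|z\|\big)\le\frac{\|g\|^2}{\eta^2(m-\dim\mathcal X)}.$$

Apply this bound to all differences $g_l-g_k$ that are orthogonal to $\mathcal K$. Apply it also to the output, with the vector in (c). The number of these events does not depend on $m$, so the probability that any of them occurs tends to zero as $m\to\infty$.

Suppose that none occurs. Then at each query, every ignored piece is at most piece $k$. The true and modified executions therefore coincide. Moreover, the last pieces have a nonnegative sum at $\hat x$, so $f(\hat x)\ge0$.

Since the error is always nonnegative, its expectation is at least $-\sum_{\text{chains}}b-o(1)$ as $m\to\infty$. The same then holds for some fixed $U$. Rescale the functions by $1-O(\eta)$ to restore the Lipschitz constants, and let $m\to\infty$ and then $\eta\to0$. ∎

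## Appendix B. Proof of Lemma 5

### A. Proof of Part (a)

**Step 1: Separated groups.** Let $\phi$ attain $\sigma$. Translate it so that zero is a weighted median attained at some node. Then $|\phi_i|\le T$ and $\sum_ic_i|\phi_i|=\sigma$.

Define the adjusted time $s_i(t)=t+(T-\phi_i)/2\in[0,2T]$. Since $d(i,j)\ge\max\{0,\phi_j-\phi_i\}$,

$$t'\ge t+d(i,j)\quad\Longrightarrow\quad s_j(t')-s_i(t)\ge|\phi_j-\phi_i|/2.\tag{17}$$

Choose $\chi=\pm\phi$ so that $\sum_ic_i\max\{\chi_i,0\}\ge\sigma/2$. The *base* $\mathcal B=\{i:\chi_i\le0\}$ carries at least half of the total weight $\sum_i c_i$.

For $\ell\in\mathbb Z$, let $\mathcal A_\ell=\{i:2^\ell\le\chi_i<2^{\ell+1}\}$. Keep only the nonempty groups with $\ell$ of one parity, chosen so that $\sum c_i\chi_i\ge\sigma/4$ over the kept nodes.

Put $L_\ell=2^{\ell-3}\le T/8$. If $i\in\mathcal A_\ell$, then $L_\ell\ge\chi_i/16$. If, in addition, $j$ lies in $\mathcal B$ or in a lower kept group, then

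$$|\phi_i-\phi_j|/2\ge2L_\ell.\tag{18}$$

**Step 2: The chains.** Fix a kept level $\ell$, and write $L=L_\ell$ and $J=\lceil17T/(8L)\rceil$. Then $(J+1)L\le3T$.

For $1\le k\le J+1$, let $u_k=L^{-1/2}\mathbf 1_{[(k-1)L,kL]}$. These functions lie in one copy of $L^2[0,3T]$ shared by all levels. Let $v_1,\dots,v_{J+1}$ be new orthonormal vectors, private to the level.

The group $\mathcal A_\ell$ *owns* the increments

$$\Delta_0=-u_1-v_1,\qquad\Delta_k=u_k-v_k-u_{k+1}-v_{k+1}\quad(1\le k\le J).$$

The base owns the increments $\Delta'_0=0$ and $\Delta'_k=2v_k$ for $1\le k\le J$. Both increments with index $k$ have *date* $kL$.

The partial sums of the two sequences are

$$-u_{k+1}-v_{k+1}-2\sum_{j\le k}v_j\qquad\text{and}\qquad2\sum_{j\le k}v_j.$$

After multiplication by $\vartheta_\ell=\sqrt{L/(12T)}$, they have norm at most $1$.

Write $c(\mathcal A)=\sum_{i\in\mathcal A}c_i$. Each node $i\in\mathcal A_\ell$ gets the first sequence of partial sums as a chain, multiplied by $c_i\vartheta_\ell$. Each node $i\in\mathcal B$ gets the second, multiplied by $c_i\vartheta_\ell\,c(\mathcal A_\ell)/c(\mathcal B)$. The norm condition of Lemma 3 holds because $\sum_\ell c(\mathcal A_\ell)\le c(\mathcal B)$. Let $\mathcal X$ be the span of all vectors introduced here and the constant function.

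**Step 3: The subspaces.** Let $\mathcal K_i(t)$ be spanned by the increments that have an owner $j$ satisfying

$$\text{date}+|\phi_i-\phi_j|/2\le s_i(t).$$

Condition (a) of Lemma 3 follows from (17) and the triangle inequality.

Distinct increments with the same set of owners are orthogonal, by direct calculation. Increments with different sets of owners are orthogonal if their dates differ by more than $2L_\ell$, where $\mathcal A_\ell$ is the highest group involved. Indeed, the function part of $\Delta_k$ is supported within distance $L$ of its date, and $v_k$ occurs only at the dates $(k-1)L$ and $kL$.

By (18), every increment owned by $i$ with date larger than $s_i(t)$ is therefore orthogonal to $\mathcal K_i(t)$. Its other increments belong to $\mathcal K_i(t)$. This proves (b).

The sum of the last vectors of all chains is a linear combination of the vectors $u_{J+1}+v_{J+1}$ of the different levels. Increments with date at most $2T$ do not involve $v_{J+1}$, and their function parts are supported in $[0,17T/8]$. This proves (c).

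Finally, take $x^\circ$ to be the constant function $R/\sqrt{3T}$. Lemma 3 gives

$$e^\star(T)\ge\sum_\ell c(\mathcal A_\ell)\,\vartheta_\ell\,R\sqrt{\frac{L_\ell}{3T}}=\frac R{6T}\sum_\ell c(\mathcal A_\ell)L_\ell\ge\frac{R\sigma}{384\,T}.\qquad∎$$

### B. Proof of Part (b)

Admissible vectors satisfy $|\phi_i-\phi_o|\le\rho(o,i)$, which gives $\sigma\le D$.

For the other inequality, normalize the total weight to $1$. For any nonempty set $\mathcal A$, both $d(\mathcal A,\cdot)$ and $-d(\cdot,\mathcal A)$ are admissible. Using the first in (1) shows that

$$c(\mathcal A),\,c(\mathcal A')\ge1/6\quad\Longrightarrow\quad d(\mathcal A,\mathcal A')\le6\sigma.\tag{19}$$

Let $\mathcal N(\mathcal A)=\{j:d(\mathcal A,j)\le6\sigma\}$. By (19), $c(\mathcal A)\ge1/6$ implies $c(\mathcal N(\mathcal A))>5/6$.

Choose $\mathcal Z$ maximal under inclusion, possibly empty, subject to $c(\mathcal Z)<1/6$ and $c(\mathcal N(\mathcal Z))\le2c(\mathcal Z)$. We claim that every nonempty $\mathcal A$ disjoint from $\mathcal Z$ with $c(\mathcal A)<1/6$ satisfies

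$$c\big(\mathcal N(\mathcal A)\setminus\mathcal N(\mathcal Z)\big)>2c(\mathcal A).$$

Otherwise, $c(\mathcal N(\mathcal A\cup\mathcal Z))\le2c(\mathcal A\cup\mathcal Z)<2/3$. This forces $c(\mathcal A\cup\mathcal Z)<1/6$, which contradicts the maximality of $\mathcal Z$.

By iterating the claim, each node outside $\mathcal Z$ with weight at least $1/(6n)$ reaches a set of weight at least $1/6$ within distance $6\sigma\lceil\log_2n\rceil$. Repeat the argument on the reversed digraph to obtain a set $\mathcal Z'$.

Let $\mathcal C$ consist of the nodes outside $\mathcal Z\cup\mathcal Z'$ with weight at least $1/(6n)$. Then $c(\mathcal C)>1/2$. By (19), all distances between nodes of $\mathcal C$ are at most $6\sigma(2\lceil\log_2n\rceil+1)$.

Both $d(\mathcal C,\cdot)$ and $-d(\cdot,\mathcal C)$ have weighted median zero. Hence $\sum_ic_id(\mathcal C,i)\le\sigma$ and $\sum_ic_id(i,\mathcal C)\le\sigma$. Choosing the root in $\mathcal C$ yields

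$$D\le12\sigma(2\lceil\log_2n\rceil+1)+2\sigma.\qquad∎$$

### C. Proof of Part (c)

Let $o$ be a weighted centroid of the tree, so that each branch at $o$ carries at most half of the weight. Treat each branch as a group, and merge the two lightest groups while more than three remain. Every group still carries at most half of the weight.

For each group, consider the two vectors that equal $d(o,\cdot)$ and $-d(\cdot,o)$ on the group and vanish elsewhere. They are admissible, as can be checked edge by edge, and they have weighted median zero. Each thus has weighted absolute sum at most $\sigma$. Adding at most six such bounds gives $D\le6\sigma$. ∎

## References

[1] J. Zhang and K. You, "AsySPA: An exact asynchronous algorithm for convex optimization over digraphs," arXiv:1808.04118, 2018.

[2] A. Nedić and A. Olshevsky, "Distributed optimization over time-varying directed graphs," *IEEE Transactions on Automatic Control*, vol. 60, no. 3, 2015.

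[3] M. Assran and M. Rabbat, "Asynchronous gradient-push," arXiv:1803.08950, 2018.

[4] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for non-smooth distributed optimization in networks," *NeurIPS*, 2018.

[5] G. Lan, S. Lee, and Y. Zhou, "Communication-efficient algorithms for decentralized and stochastic optimization," *Mathematical Programming*, vol. 180, 2020.

[6] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization," *NeurIPS*, 2015.

[7] J. Zhang and P. Jaillet, "Multi-timescale primal dual hybrid gradient with application to distributed optimization," arXiv:2506.15387, 2025.

[8] A. Tyurin and P. Richtárik, "Optimal time complexities of parallel stochastic optimization methods under a fixed computation model," arXiv:2305.12387, 2023.

[9] A. Tyurin and P. Richtárik, "On the optimal time complexities in decentralized stochastic asynchronous optimization," arXiv:2405.16218, 2024.

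[10] A. Tyurin, "Tight time complexities in parallel stochastic optimization with arbitrary computation dynamics," arXiv:2408.04929, 2024.

[11] A. Tyurin, "Bridging the gap between homogeneous and heterogeneous asynchronous optimization is surprisingly difficult," arXiv:2609.17483, 2026.

[12] P.-L. Lions and B. Mercier, "Splitting algorithms for the sum of two nonlinear operators," *SIAM Journal on Numerical Analysis*, vol. 16, no. 6, 1979.

[13] T. Hatanaka, N. Chopra, T. Ishizaki, and N. Li, "Passivity-based distributed optimization with communication delays using PI consensus algorithm," *IEEE Transactions on Automatic Control*, vol. 63, no. 12, 2018.

[14] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization," *Journal of Complexity*, vol. 10, no. 4, 1994.

[15] B. Woodworth, J. Wang, A. Smith, B. McMahan, and N. Srebro, "Graph oracle models, lower bounds, and gaps for parallel stochastic optimization," *NeurIPS*, 2018.

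[16] N. Alon, R. Boppana, and J. Spencer, "An asymptotic isoperimetric inequality," *Geometric and Functional Analysis*, vol. 8, 1998.

[17] T. Leighton and S. Rao, "Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms," *Journal of the ACM*, vol. 46, no. 6, 1999.

[18] M. Sion, "On general minimax theorems," *Pacific Journal of Mathematics*, vol. 8, no. 1, 1958.
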